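\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\ldmw}{\mathsf{Ldm}_{\omega}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\g}{\mathsf{G}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\dAg}{\langle Ag\rangle}
\newcommand{\init}{\mathsf{Init}}
\newcommand{\irr}{(\mathsf{irr})}
\newcommand{\pin}{\mathrm{in}}
\newcommand{\pout}{\mathrm{out}}
\newcommand{\Pin}{\mathrm{In}}
\newcommand{\Pout}{\mathrm{Out}}
\newcommand{\step}{\rightsquigarrow}

\begin{document}

\title{Past-free Temporal STIT Logic: No Finite Axiomatization in General, but One for $\omega$-Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Past-free Temporal STIT Logic}
\institute{}
\maketitle

\begin{abstract}
Van Berkel and Lyon proved that the finitely many axioms of the basic STIT logic $\ldm$ are complete for irreflexive temporal Kripke STIT frames, using a model whose histories have order type $\omega$. This paper shows that no such result survives the addition of the future operator $\g$. For each $k\geq 2$, some valid formula with $k+4$ temporal subformulae cannot be derived from the past-free validities with fewer than $k$, by the standard modal rules and the past-free form of the irreflexivity rule. The same holds over full branching-time trees, and over rational or real time. For Kripke frames with histories of type $\omega$, by contrast, we give a finite complete axiomatization. No other limit ordinal admits one.

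\keywords{STIT logic \and Ockhamist logic \and Irreflexivity \and Finite axiomatizability}
\end{abstract}

\section{Introduction}

The logic $\ldm$ describes the choices of independent agents at a single moment \cite{BelPerXu01}. Van Berkel and Lyon \cite{BerLyo19,BerLyo19app} showed that it is complete for Lorini's $\tstit$-frames \cite{Lor13}, in which moments are arranged in an irreflexive branching time. Their proof turns the canonical model of $\ldm$ into a model with domain $W\times\mathbb{N}$. Thus one finite set of axioms, with no special rule, captures both the class of all $\tstit$-frames and the class of those whose histories have type $\omega$. We ask whether finitely many axioms still suffice when the language can speak about the future.

Earlier axiomatizations use more than the future operator $\g$. Lorini's system \cite{Lor13} has the past operator $\h$ and a version of Gabbay's irreflexivity rule \cite{Gab81}. Zanardo \cite{Zan85} finitely axiomatized the agent-free Ockhamist logic of bundled trees without such a rule, again using $\h$. For discrete time, Rong and Ding \cite{RonDin25} axiomatized a deontic STIT logic with `until' over interpreted systems (cf.\ \cite{CiuLor18}). On the negative side, STIT logic with all coalitions of three or more agents is not finitely axiomatizable \cite{HerSch08}, and neither is the product logic $\mathbf{K4.3}\times\mathbf{K}$ \cite{KurMar12}. To our knowledge, the question has not been settled for the past-free fragment of $\tstit$, or for that of Ockhamist logic.

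We show that the two frame classes behave differently. Over all $\tstit$-frames, combining $\g$ with any one of $\Box$, $[i]$, $[Ag]$ already destroys finite axiomatizability (theorem~\ref{thm:lower}). The lower bound holds for any number of agents. It also holds for every subclass containing the full trees over $\mathbb{Q}$, over $\mathbb{R}$, or over some limit ordinal above $\omega$. Over the $\tstit$-frames with histories of type $\omega$, two new axioms complete the standard ones (theorem~\ref{thm:omega}). Among the limit ordinals, the flow of time used in \cite{BerLyo19app} is therefore the only one for which the result extends (corollary~\ref{cor:ordinals}).

Section~\ref{sec:frames} fixes the language and semantics. Section~\ref{sec:lower} contains the lower bound, and section~\ref{sec:omega} the completeness proof.

\section{The Past-free Language and Its Frames}\label{sec:frames}

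\begin{definition}[Past-free Formulae, Width]
Let $Ag=\{1,\dots,n\}$ with $n\geq 1$. The \emph{past-free formulae} are given by
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \Box\phi \mid [i]\phi \mid [Ag]\phi \mid \f\phi \qquad (i\in Ag).
\]
We call $\Box$, $[i]$, $[Ag]$ the \emph{agentive modalities}, and write $\Diamond$, $\langle i\rangle$, $\dAg$ for their duals. Put $\g\phi=\neg\f\neg\phi$, $\f^{+}\phi=\phi\vee\f\phi$ and $\g^{+}\phi=\phi\wedge\g\phi$. The \emph{width} of a formula is the number of its distinct subformulae of the form $\f\psi$.
\end{definition}

All formulae below are past-free.

\begin{definition}[$\tstit$-Frames \cite{Lor13,BerLyo19}]
A \emph{$\tstit$-frame} is a non-empty set $W$ with equivalence relations $\R_{\Box}$, $\R_{i}$ $(i\in Ag)$, $\R_{Ag}$ and a serial, transitive relation $<$, such that:
\begin{itemize}
\item[{\rm\textbf{(C1)}}] $\R_{i}\subseteq\R_{\Box}$;
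\item[{\rm\textbf{(C2)}}] if $u_{1},\dots,u_{n}$ lie in one $\R_{\Box}$-class, then $\bigcap_{i}\R_{i}(u_{i})\neq\emptyset$;
\item[{\rm\textbf{(C3)}}] $\R_{Ag}=\bigcap_{i}\R_{i}$;
\item[{\rm\textbf{(C4)}}] any two successors of a world are equal or $<$-comparable;
\item[{\rm\textbf{(C5)}}] any two predecessors of a world are equal or $<$-comparable;
\item[{\rm\textbf{(C6)}}] if $x<y$ and $\R_{\Box}yy'$, then $\R_{Ag}xx'$ for some $x'<y'$;
\item[{\rm\textbf{(C7)}}] if $\R_{\Box}xy$, then $x\not<y$.
\end{itemize}
Variables denote arbitrary subsets of $W$, each agentive modality is the box of its relation, and $\f$ is the diamond of $<$.
\end{definition}

The $\R_{\Box}$-classes are the \emph{moments}. The maximal $<$-chains, which partition $W$, are the \emph{histories}. An \emph{$\omega$-frame} is a $\tstit$-frame all of whose histories have order type $\omega$.

\begin{lemma}[Shared Past]\label{lem:past}
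Let $\R_{\Box}yy'$. For each $x<y$ there is exactly one $x'<y'$ with $\R_{\Box}xx'$. It satisfies $\R_{Ag}xx'$, and $x\mapsto x'$ is an order isomorphism from the past of $y$ onto the past of $y'$.
\end{lemma}

\begin{proof}
Existence and $\R_{Ag}xx'$ follow from (C6), and uniqueness from (C5) and (C7). Exchanging $y$ and $y'$ gives the inverse map. If $x<z<y$, then (C6) applied to $x<z$ and $z'$ gives a world below $z'$ in the moment of $x$. By uniqueness this world is $x'$. \qed
\end{proof}

\begin{definition}[Flows, Tree Frames]
A \emph{flow} is a non-empty strict linear order with no last element. It has a \emph{periodic limit} if it contains an interval of type $I+I+\cdots+1$, with $\omega$ copies of some non-empty linear order $I$.

For a flow $T$, a \emph{$T$-tree} is a partial order in which the predecessors of each element form a chain, any two elements have a common lower bound, and all maximal chains are isomorphic to $T$. The associated \emph{$T$-tree frame} consists of all pairs $(m,h)$ with $h$ a maximal chain and $m\in h$. Here $(m,h)<(m',h')$ iff $h=h'$ and $m<m'$, and each of $\R_{\Box},\R_{i},\R_{Ag}$ relates the pairs with the same first component.
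\end{definition}

Tree frames are $\tstit$-frames. They come from the branching-time structures of \cite{BelPerXu01} in which all choices are vacuous. Both $\mathbb{Q}$ and $\mathbb{R}$ have a periodic limit (take $I=[0,1)$), and so does every limit ordinal above $\omega$ (take $I=1$).

\begin{definition}[Derivability]
We write $\Gamma\vdash\phi$ if $\phi$ is obtained from $\Gamma$, tautologies, and the distribution and duality axioms by modus ponens, uniform substitution, and necessitation for $\g$ and the agentive modalities. We write $\Gamma\vdash_{\mathsf{irr}}\phi$ if the following rule may also be used:
\[
\irr\qquad \frac{(\Box\neg p\wedge\Box\g p)\rightarrow\phi}{\phi}\qquad\text{where $p$ does not occur in $\phi$.}
\]
A set $\Lambda$ of formulae is \emph{finitely axiomatizable} if there is a finite $\Gamma\subseteq\Lambda$ with $\Gamma\vdash\phi$ for all $\phi\in\Lambda$.
\end{definition}

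The rule $\irr$ is the irreflexivity rule of \cite{Lor13} with its conjunct $\h p$ deleted.

\section{Non-finite Axiomatizability}\label{sec:lower}

We first define a valid formula $\lambda_{k}$, and then a Kripke structure that refutes $\lambda_{k}$ while validating every validity of width less than $k$. This general strategy is standard (cf.\ \cite{KurMar12}), as is the selection of witnesses from a cluster, familiar from selective filtration \cite{BlaRijVen01}. The idea specific to our setting is that $k$ colours can all recur cofinally before a moment, whereas a formula of smaller width cannot insist on all of them.

Fix $k\geq 2$, a set of \emph{colours} $A=\{0,\dots,k-1\}$, and an agentive modality $\blacksquare$ with dual $\blacklozenge$.

\begin{definition}[The Formula $\lambda_{k}$]
Let $\ell=p\wedge\neg\f p$, and let
\begin{align*}
\gamma &= \g^{+}\Big(\f p\rightarrow\bigwedge_{a\in A}\f(\blacksquare r_{a}\wedge\f p)\Big),\\
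\lambda_{k} &= \big(\gamma\wedge\f(\ell\wedge\blacklozenge(\ell\wedge q))\big)\rightarrow\blacklozenge(\gamma\wedge\f q).
\end{align*}
\end{definition}

The formula $\gamma$ has width $k+2$, and $\lambda_{k}$ has width $k+4$.

\begin{lemma}\label{lem:valid}
The formula $\lambda_{k}$ is valid on all $\tstit$-frames.
\end{lemma}

\begin{proof}
Let the antecedent hold at $x$. There are $y>x$ and $y'\in\R_{\Box}(y)$ with $y\models\ell$ and $y'\models\ell\wedge q$. On the history of $y$, the formula $\f p$ holds exactly below $y$, and likewise for $y'$. Hence $\gamma$ at $x$ says that for every $z\in[x,y)$ and every $a$, some world in $(z,y)$ satisfies $\blacksquare r_{a}$. The isomorphism of lemma~\ref{lem:past} is contained in $\R_{Ag}$, and hence in the relation of $\blacksquare$. It therefore preserves the truth of each $\blacksquare r_{a}$. So $x'\models\gamma\wedge\f q$, and $x\models\blacklozenge(\gamma\wedge\f q)$. \qed
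\end{proof}

For the rest of the section, fix a flow with a periodic limit and write it as
\[
T=T_{0}+(\omega\times I)+\{t^{*}\}+T_{1},
\]
with $\omega\times I$ ordered lexicographically. The part $T_{1}$ is non-empty and has no last element. By moving the first copy of $I$ into $T_{0}$, we may assume $T_{0}\neq\emptyset$.

For $\sigma\in A^{\omega}$, let $\sigma_{\geq j}$ be $\sigma$ without its first $j$ entries. Call $\sigma$ \emph{rich} if every colour occurs in it infinitely often, and \emph{poor} otherwise. For $a\in A$, let $\pi_{a}$ be the rich sequence $(a,a+1,a+2,\dots)$, with addition modulo $k$.

\begin{definition}[The Structure $\mathfrak{K}$]
Take three objects $e,v_{0},v_{1}$. A pair $(\sigma,x)$ is
\begin{itemize}
\item \emph{regular} if $\sigma$ is rich and $x=e$, or $\sigma$ is poor and $x\in\{v_{0},v_{1}\}$;
\item \emph{spurious} if $x=v_{0}$ and some suffix of $\sigma$ is one of the $\pi_{a}$.
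\end{itemize}
Let $K$ consist of $e,v_{0},v_{1}$ and all triples $(s,\sigma,x)$ with $s\in I$ and $(\sigma,x)$ regular or spurious. The relation $\prec$ on $K$ holds exactly in the following cases:
\begin{itemize}
\item $(s,\sigma,x)\prec(s',\sigma,x)$ for $s<s'$;
\item $(s,\sigma,x)\prec(s',\sigma_{\geq j},x)$ for all $s'\in I$ and $j\geq 1$;
\item $(s,\sigma,x)\prec x$, and $y\prec e$ for all $y\in K$.
\end{itemize}
The equivalence relation $\sim$ on $K$ has the classes $\{e\}$, $\{v_{0},v_{1}\}$ and
\[
M(s,a)=\{(s,\sigma,x)\in K\mid\sigma(0)=a\}\qquad(s\in I,\ a\in A).
\]
We obtain $\mathfrak{K}$ by adding a copy $y^{\circ}$ of each $y\in K$. For $y,z\in K$, put $y^{\circ}\prec z$ iff $y\prec z$, and $y^{\circ}\sim z^{\circ}$ iff $y\sim z$. No other pairs are added. In $\mathfrak{K}$, we interpret $\f$ by $\prec$ and every agentive modality by $\sim$.
\end{definition}

Being regular, and being spurious, are unaffected by adding or deleting a finite prefix of $\sigma$. The copies are needed only for the rule $\irr$.

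\begin{lemma}\label{lem:refute}
The formula $\lambda_{k}$ is not valid on $\mathfrak{K}$.
\end{lemma}

\begin{proof}
Let $V(p)=\{v_{0},v_{1}\}$, $V(q)=\{v_{1}\}$ and $V(r_{a})=\bigcup_{s}M(s,a)$. Then $\ell$ holds at $v_{0}$ and $v_{1}$. For $x\neq e$, the formula $\gamma$ holds at $(s,\sigma,x)$ iff $\sigma$ is rich. So the antecedent of $\lambda_{k}$ holds at $(s,\pi_{0},v_{0})$. A triple satisfying $\f q$ has the form $(s,\sigma,v_{1})$, so its sequence is poor and it refutes $\gamma$. Hence the consequent fails. \qed
\end{proof}

\begin{lemma}\label{lem:closed}
If all members of $\Gamma$ are valid on $\mathfrak{K}$ and $\Gamma\vdash_{\mathsf{irr}}\phi$, then $\phi$ is valid on $\mathfrak{K}$.
\end{lemma}

\begin{proof}
Only $\irr$ needs attention. Suppose that $\phi$ is false somewhere and does not contain $p$. We may assume that it is false at a copy. Indeed, if it is false at $y\in K$, give every copy the same variables as its original. This does not affect truth in $K$, and makes $y^{\circ}$ bisimilar to $y$. Now put $V(p)=K$. Every copy satisfies $\Box\neg p\wedge\Box\g p$, so the premise of $\irr$ is not valid. \qed
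\end{proof}

\begin{lemma}[Realization Lemma]\label{lem:realize}
If $\chi$ has width less than $k$ and is valid on all $T$-tree frames, then $\chi$ is valid on $\mathfrak{K}$.
\end{lemma}

\begin{proof}
Fix a valuation $V$ on $\mathfrak{K}$, and let $\Psi=\{\psi\mid\f\psi\text{ is a subformula of }\chi\}$. We build a $T$-tree frame that reproduces the truth values of the subformulae of $\chi$.

\smallskip\noindent\textbf{(i) A dispensable colour.}
Let $C=\{(s,\pi_{a},v_{0})\mid s\in I,\ a\in A\}$. Every triple with a spurious pair $\prec$-precedes every member of $C$, and all successors of members of $C$ lie in $C\cup\{v_{0},e\}$. For each $\psi\in\Psi$ that is true somewhere in $C$, choose one witness $(s,\pi_{a},v_{0})$ and mark the colour $a$. Since $|\Psi|<k$, some colour $d$ remains unmarked.

\smallskip\noindent\textbf{(ii) Runs.}
For $\beta\in A^{\omega}$ and $t\in T\setminus T_{0}$, define a $\sim$-class by
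\[
N(\beta,t)=\begin{cases}
M(s,\beta(j)) & \text{if } t=(j,s),\\
\{v_{0},v_{1}\} & \text{if } t=t^{*}\text{ and $\beta$ is poor},\\
\{e\} & \text{otherwise.}
\end{cases}
\]
A \emph{run over $\beta$} is a map $\rho:T\setminus T_{0}\to K$ such that:
\begin{itemize}
\item[\textbf{(R1)}] $\rho(t)\in N(\beta,t)$;
\item[\textbf{(R2)}] $t<t'$ implies $\rho(t)\prec\rho(t')$;
\item[\textbf{(R3)}] if $\psi\in\Psi$ and $\rho(t)\models\f\psi$, then $\rho(t')\models\psi$ for some $t'>t$.
\end{itemize}
We use two kinds of runs, both with constant value $e$ on $T_{1}$.

If $(\beta,x)$ is regular, put $\rho(j,s)=(s,\beta_{\geq j},x)$ and $\rho(t^{*})=x$. The values taken after $t$ are exactly the $\prec$-successors of $\rho(t)$, so this is a run over $\beta$. In particular, every $\beta$ carries a run.

If $(\tau,v_{0})$ is spurious, take any $J$ so large that $\tau_{\geq J}$ is one of the $\pi_{a}$. Let $\beta$ agree with $\tau$ at positions $0,\dots,J$, and afterwards cycle through $A\setminus\{d\}$. Put $\rho(t^{*})=v_{0}$ and
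\[
\rho(j,s)=\begin{cases}
(s,\tau_{\geq j},v_{0}) & \text{if } j\leq J,\\
(s,\pi_{\beta(j)},v_{0}) & \text{if } j>J.
\end{cases}
\]
Since $\beta$ is poor, (R1) holds. Since $\rho(j,s)\in C$ for $j\geq J$, so does (R2). Condition (R3) is clear for $t\geq t^{*}$, so let $\rho(j,s)\prec y$ with $y\models\psi$ and $\psi\in\Psi$. If $y\in\{v_{0},e\}$, then $y$ occurs later on $\rho$. If $y\in C$, then the witness chosen for $\psi$ has a colour other than $d$, and so occurs on $\rho$ in infinitely many copies of $I$. In the remaining case, $y=(s',\tau_{\geq j'},v_{0})$ with $j'<J$ and $(j,s)<(j',s')$, so $y=\rho(j',s')$. Thus $\rho$ is a run over $\beta$.

\smallskip\noindent\textbf{(iii) The tree.}
Let $H$ be the set of all pairs $h=(\beta,\rho)$ with $\rho$ a run over $\beta$. Define nodes of four disjoint sorts:
\[
m(h,t)=\begin{cases}
t & \text{if } t\in T_{0},\\
(\beta(0)\cdots\beta(j),s) & \text{if } t=(j,s),\\
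\beta & \text{if } t=t^{*},\\
(h,t) & \text{if } t\in T_{1}.
\end{cases}
\]
Order them by $m(h,t)<m(h,t')$ for $t<t'$. The node $m(h,t)$ determines $t$ and all $m(h,t'')$ with $t''<t$. So this is a partial order in which predecessors form chains, and $T_{0}$ provides common lower bounds.

Let $c_{h}=\{m(h,t)\mid t\in T\}$. A chain containing a node $(h,t)$ of the last sort lies in $c_{h}$. Any other chain lies along some $\beta\in A^{\omega}$, and hence in $c_{h}$ for any $h=(\beta,\rho)$. Since $T_{1}\neq\emptyset$, we have $c_{h}\not\subseteq c_{h'}$ for $h\neq h'$. The maximal chains are therefore exactly the $c_{h}$, and we have a $T$-tree. We write $h^{t}$ for the world $(m(h,t),c_{h})$ of its frame.

\smallskip\noindent\textbf{(iv) Moments are mapped onto classes.}
For $h=(\beta,\rho)$ and $t\notin T_{0}$, put $f(h^{t})=\rho(t)$. The class $N(\beta,t)$ depends only on $m(h,t)$, so $f$ maps the moment of $h^{t}$ into this class. We claim that it maps onto it.

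This is clear if the class is $\{e\}$. For $\{v_{0},v_{1}\}$, use the runs of the two regular pairs $(\beta,v_{0})$ and $(\beta,v_{1})$. Finally, let $t=(j,s)$ and $(s,\sigma,x)\in M(s,\beta(j))$. Put $\tau=\beta(0)\cdots\beta(j-1)\sigma$. The pair $(\tau,x)$ is regular or spurious. In either case, (ii) gives a run with value $(s,\sigma,x)$ at $t$, over a sequence that agrees with $\beta$ at positions $0,\dots,j$; in the spurious case, choose $J\geq j$. This proves the claim. It also follows that the range of $f$ is $K$.

\smallskip\noindent\textbf{(v) Truth.}
The domain of $f$ is closed under $<$ and $\R_{\Box}$. Make a variable true at $h^{t}$ iff it is true at $f(h^{t})$. By induction, $h^{t}$ and $f(h^{t})$ agree on all subformulae of $\chi$: use (iv) for the agentive modalities, and (R2) and (R3) for $\f$. Since $\chi$ is valid on the tree frame, it is true throughout $K$.

For a copy $y^{\circ}$, choose a moment $m$ whose image contains $y$. Restrict $f$ to the worlds in or above $m$, and replace its values on $m$ by their copies. The new map still sends moments onto classes. It also retains (R2) and (R3) along each history, because a copy has the same successors as its original. The same induction, with the valuation pulled back along the new map, shows that $\chi$ is true at $y^{\circ}$. \qed
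\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\mathcal{C}$ be a class of $\tstit$-frames that contains all $T$-tree frames for some flow $T$ with a periodic limit. For $k\geq 2$, let $\Gamma_{k}$ be the set of all past-free formulae of width less than $k$ that are valid on $\mathcal{C}$. Then $\lambda_{k}$ is valid on $\mathcal{C}$ and has width $k+4$, but $\Gamma_{k}\not\vdash_{\mathsf{irr}}\lambda_{k}$.

Consequently, in any past-free language with $\f$ and at least one agentive modality, the validities of $\mathcal{C}$ are not finitely axiomatizable, even with $\irr$.
\end{theorem}

\begin{proof}
The first part combines lemmas \ref{lem:valid}--\ref{lem:realize}. For the second, choose $\blacksquare$ in the given language, and note that any finite set of validities lies in some $\Gamma_{k}$. \qed
\end{proof}

With $\blacksquare=\Box$, the theorem covers the past-free Ockhamist logics of bundled trees and of full trees, where valuations may depend on the history. This remains so if histories may have last points, since lemmas \ref{lem:past} and \ref{lem:valid} do not use seriality. The theorem also shows that, for large $k$, every derivation of $\lambda_{k}$ in Lorini's system must pass through a formula containing a past operator.

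\section{Completeness of $\ldmw$}\label{sec:omega}

We now give a finite system for $\omega$-frames. The language has no `next' operator, so we define a one-step relation on the canonical model and show that every future world is reachable in finitely many steps. Paths of such steps become the histories of an $\omega$-frame, and a truth lemma for this frame yields completeness.

With variables $a,b$, we use the abbreviations
\[
\init(u,\phi)=\f u\wedge\g(\f^{+}u\rightarrow\phi),\qquad
o=\neg\f a\wedge\f b,\qquad
\iota=\neg\f^{+}a\wedge\f^{+}b.
\]
The first says that $\phi$ holds on a non-empty initial segment of the future, marked out by $u$. In an $\omega$-frame, $o$ holds at a world iff $\iota$ holds at its immediate successor.

\begin{definition}[The Logic $\ldmw$]
The logic $\ldmw$ consists of the formulae derivable, without $\irr$, from the following axioms:
\begin{itemize}
\item $\mathbf{S5}$ for each agentive modality, $\Box p\rightarrow[i]p$, $[i]p\rightarrow[Ag]p$, and, if $n=1$, also $[Ag]p\rightarrow[1]p$;
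\item $\bigwedge_{i}\Diamond[i]p_{i}\rightarrow\Diamond\bigwedge_{i}[i]p_{i}$;
\item $\f\top$, $\g p\rightarrow\g\g p$, $\g(\g^{+}p\rightarrow q)\vee\g(\g^{+}q\rightarrow p)$, and $\g(\g p\rightarrow p)\rightarrow(\f\g p\rightarrow\g p)$;
\item the two interaction axioms
\begin{align*}
(\mathsf{N1})\quad & [Ag]\neg o\wedge\init(u,\Box r)\ \rightarrow\\
&\qquad \init(u,\Box(r\wedge\neg\iota))\vee\dAg\init(o\wedge\neg\iota,\Box(r\wedge\neg\iota)),\\
(\mathsf{N2})\quad & p\wedge\g(p\vee q)\wedge\f(q\wedge\f\Diamond(c\wedge\neg\f c))\ \rightarrow\\
&\qquad \dAg\f^{+}\big(\dAg p\wedge\init(\Diamond q\wedge\f c,\Diamond q)\big).
\end{align*}
\end{itemize}
\end{definition}

By a theorem of Segerberg \cite{Seg70} (see also \cite{Gol92}), the normal logic generated by the third group consists of exactly the $\f$-formulae valid on $(\omega,<)$. Every substitution instance of such a formula is therefore in $\ldmw$. We refer to this fact as \emph{linear reasoning}.

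\begin{lemma}[Soundness]\label{lem:sound}
Every theorem of $\ldmw$ is valid on all $\omega$-frames.
\end{lemma}

\begin{proof}
Only the interaction axioms need checking. Let the antecedent hold at $x$. Primes denote images under the isomorphism of lemma~\ref{lem:past}.

\smallskip\noindent\textbf{(N1)} The set $S=\{y>x\mid y\models\f^{+}u\}$ is an initial segment of the future of $x$, and $\Box r$ holds on it. If $\Diamond\iota$ holds nowhere in $S$, the first disjunct is true. Otherwise, let $y$ be the least world of $S$ satisfying $\Diamond\iota$, and take $y'\in\R_{\Box}(y)$ with $y'\models\iota$. Let $z$ be the immediate predecessor of $y$. Then $z'\models o$ and $\R_{Ag}zz'$, so $z\neq x$.

By the choice of $y$, the formula $\Box(r\wedge\neg\iota)$ holds on $(x,z]$, and hence on $(x',z']$. In particular, $z'\models o\wedge\neg\iota$. Every world after $z'$ satisfies $\neg\f^{+}a$, and therefore $o\rightarrow\iota$. So $z'$ is the last world of its history satisfying $o\wedge\neg\iota$, and $x'$ witnesses the second disjunct.

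\smallskip\noindent\textbf{(N2)} Take $x<y<v$ and $v'\in\R_{\Box}(v)$ with $y\models q$ and $v'\models c\wedge\neg\f c$. Every world of $[x',v')$ satisfies $\dAg p$ or $\Diamond q$, and $x'$ satisfies $\dAg p$. On the history of $v'$, the formula $\Diamond q\wedge\f c$ holds at $y'$, and holds only below $v'$. Let $w$ be the last world there satisfying it, and let $z$ be the last world of $[x',w)$ satisfying $\dAg p$. Then $\Diamond q$ holds on $(z,w]$, so $z\models\init(\Diamond q\wedge\f c,\Diamond q)$. Since $\R_{Ag}xx'$ and $x'\leq z$, the consequent holds at $x$. \qed
\end{proof}

\begin{lemma}\label{lem:derived}
The formula $\g\Box(o\rightarrow\iota)\wedge\f\Diamond\iota\rightarrow\dAg o$ is a theorem of $\ldmw$.
\end{lemma}

\begin{proof}
In $(\mathsf{N1})$, substitute $\top$ for $u$ and $o\rightarrow\iota$ for $r$. The antecedent becomes equivalent to $[Ag]\neg o\wedge\g\Box(o\rightarrow\iota)$. The first disjunct implies $\g\Box\neg\iota$. The second implies $\dAg\f(o\wedge\neg\iota\wedge(o\rightarrow\iota))$, and so is inconsistent. \qed
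\end{proof}

Let $W^{c}$ be the set of maximally consistent sets of $\ldmw$, with the usual canonical relations $\R^{c}_{\Box},\R^{c}_{i},\R^{c}_{Ag},<^{c}$ \cite{BlaRijVen01}. The first three are equivalence relations with $\R^{c}_{Ag}\subseteq\R^{c}_{i}\subseteq\R^{c}_{\Box}$, and $<^{c}$ is serial and transitive. The independence axiom yields (C2), as in \cite{BerLyo19app}. Fix a consistent formula $\phi$, and let $\Psi=\{\psi\mid\f\psi\text{ is a subformula of }\phi\}$.

\begin{definition}[Profiles, Steps]
For $x,y\in W^{c}$, let
\begin{align*}
\pout(x)&=\{\psi\in\Psi\mid\f\psi\in x\}, & \Pout(x)&=\{\pout(x')\mid\R^{c}_{Ag}xx'\},\\
\pin(y)&=\{\psi\in\Psi\mid\f^{+}\psi\in y\}, & \Pin(y)&=\{\pin(y')\mid\R^{c}_{\Box}yy'\}.
\end{align*}
Put $x\step y$ iff $\pout(x)=\pin(y)$ and $\Pin(y)\subseteq\Pout(x)$. Let $\step^{+}$ be the transitive closure of $\step$.
\end{definition}

For $P\subseteq\Psi$, obtain $o_{P}$ and $\iota_{P}$ from $o$ and $\iota$ by substituting $\bigvee(\Psi\setminus P)$ for $a$ and $\bigwedge_{\psi\in P}\f^{+}\psi$ for $b$. By linear reasoning, $o_{P}\in x$ iff $\pout(x)=P$, and $\iota_{P}\in y$ iff $\pin(y)=P$.

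\begin{lemma}[Existence Lemma]\label{lem:exist}
If $\init(u,\Diamond\theta)\in z$ for formulae $u,\theta$, then there is a $y\in W^{c}$ with $\theta\in y$ and $\Pin(y)\subseteq\Pout(z)$.
\end{lemma}

\begin{proof}
Let $P_{1},\dots,P_{m}$ be the subsets of $\Psi$ outside $\Pout(z)$. Each $[Ag]\neg o_{P_{j}}$ belongs to every member of $\R^{c}_{Ag}(z)$. Put $r_{0}=\Diamond\theta$ and $r_{j}=r_{j-1}\wedge\neg\iota_{P_{j}}$. For every $j\leq m$ there are $z_{j}\in\R^{c}_{Ag}(z)$ and a formula $u_{j}$ with $\init(u_{j},\Box r_{j})\in z_{j}$. For $j=0$ this follows from $\mathbf{S5}$, and either disjunct of $(\mathsf{N1})$ supplies the inductive step.

Hence $\f\Box r_{m}\in z_{m}$, so $r_{m}$ belongs to all members of some $\R^{c}_{\Box}$-class. Since $r_{m}$ implies $\Diamond\theta$, this class has a member $y$ containing $\theta$. No $P_{j}$ lies in $\Pin(y)$. \qed
\end{proof}

\begin{lemma}[Reachability Lemma]\label{lem:reach}
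If $x<^{c}y$, then $x\step^{+}y$.
\end{lemma}

\begin{proof}
Fix $x$ and let $X=\{y\mid x\step^{+}y\}$. Whether $y\in X$ depends only on $\pin(y)$ and $\Pin(y)$. So there is a Boolean combination $\delta$ of the formulae $\iota_{P}$ and $\Diamond\iota_{P}$ such that $y\in X$ iff $\delta\in y$. Put $\eta_{P}=\delta\wedge o_{P}$ and $\theta_{P}=\neg\delta\wedge\iota_{P}$. We first observe:
\begin{itemize}
\item[$(*)$] If $z\in X\cup\{x\}$ and $\pout(z)=P$, then no member of $\R^{c}_{Ag}(z)$ contains a formula $\init(u,\Diamond\theta_{P})$.
\end{itemize}
Otherwise, since $\Pout$ is constant on $\R^{c}_{Ag}(z)$, lemma~\ref{lem:exist} would give a $y$ with $\theta_{P}\in y$ and $z\step y$. Then $y\in X$, although $\neg\delta\in y$.

Suppose now, for a contradiction, that $\f\neg\delta\in x$. By linear reasoning, for some $P$ the set $x$ contains one of the following:
\begin{align*}
\text{\textbf{(i)}}\quad & o_{P}\wedge\init(\theta_{P},\theta_{P}),\\
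\text{\textbf{(ii)}}\quad & \f(\eta_{P}\wedge\init(\theta_{P},\theta_{P})),\\
\text{\textbf{(iii)}}\quad & \f(\eta_{P}\wedge\g(\eta_{P}\vee\theta_{P})\wedge\g\f\eta_{P}\wedge\g\f\theta_{P}).
\end{align*}
To verify this, treat $\delta$ and the members of $\Psi$ as variables, and let $\f\neg\delta$ hold at a point of $(\omega,<)$. Along $\omega$ we have $\pin(t)\supseteq\pout(t)=\pin(t+1)$, so both profiles eventually equal one set $P$. If $\delta$ and $\neg\delta$ both hold infinitely often, we obtain (iii). Otherwise, let $t$ be the last future point satisfying $\delta\wedge\f\neg\delta$, or the present point if there is none, and take $P=\pout(t)$ instead. Then $t\models\f\neg\delta$, and after $t$ the formula $\f^{+}\neg\delta$ implies $\neg\delta$. So $\theta_{P}$ holds at $t+1$. As $\pin$ is monotone, $\theta_{P}$ also holds at every later point satisfying $\f^{+}\theta_{P}$. This gives (i) or (ii).

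Since $\theta_{P}$ implies $\Diamond\theta_{P}$, cases (i) and (ii) contradict $(*)$. In case (iii), take $z_{1}$ containing the formula under the outer $\f$. There are two possibilities.

\begin{itemize}
\item Suppose $\f(\theta_{P}\wedge\f\Diamond(\psi\wedge\neg\f\psi))\in z_{1}$ for some $\psi\in\Psi$. Apply $(\mathsf{N2})$ with $\eta_{P},\theta_{P},\psi$ for $p,q,c$. It gives a $z'$ containing $\dAg\eta_{P}$ and a formula $\init(u,\Diamond\theta_{P})$. Take $z\in\R^{c}_{Ag}(z')$ with $\eta_{P}\in z$. Then $z\in X$ and $\pout(z)=P$, contrary to $(*)$.

\item Otherwise, choose $z_{1}<^{c}z_{2}<^{c}z_{3}<^{c}y$ with $\theta_{P}\in z_{2}$, $\eta_{P}\in z_{3}$ and $\theta_{P}\in y$. For every $\psi\in\Psi$, the formula $\g\Box(\psi\rightarrow\f\psi)$ belongs to $z_{2}$, and so to $z_{3}$. Hence $\g\Box(o_{Q}\rightarrow\iota_{Q})\in z_{3}$ for all $Q\subseteq\Psi$. If $Q\in\Pin(y)$, then $\f\Diamond\iota_{Q}\in z_{3}$, so $Q\in\Pout(z_{3})$ by lemma~\ref{lem:derived}. Also $\pout(z_{3})=P=\pin(y)$. Thus $z_{3}\step y$, although $z_{3}\in X$ and $y\notin X$.
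\end{itemize}
Therefore $\g\delta\in x$, which proves the lemma. \qed
\end{proof}

The canonical relations need not satisfy (C3). It is known that this can be repaired by copying worlds (cf.\ \cite{Lor13}). We include a proof of the version that we need.

\begin{lemma}\label{lem:choice}
There are a set $U$, equivalence relations $E_{\Box},E_{i},E_{Ag}$ on $U$ satisfying {\rm(C1)--(C3)}, and a surjection $g:U\to W^{c}$ that maps each $E_{\alpha}$-class onto an $\R^{c}_{\alpha}$-class, for all $\alpha\in\{\Box,Ag\}\cup Ag$.
\end{lemma}

\begin{proof}
If $n=1$, take $U=W^{c}$. Let $n\geq 2$, and let $Z$ be an abelian group with $|Z|\geq|W^{c}|$. Call the classes of $\bigcap_{i}\R^{c}_{i}$ \emph{blocks}. For each block $B$, fix a map $c_{B}$ from $Z$ onto the set of $\R^{c}_{Ag}$-classes contained in $B$. Let $U$ consist of the tuples $(x,z_{1},\dots,z_{n})\in W^{c}\times Z^{n}$ with $x\in c_{B}(z_{1}+\cdots+z_{n})$, where $B$ is the block of $x$. Let $g$ be the first projection. Relate two tuples by $E_{\Box}$ iff $\R^{c}_{\Box}xx'$, and by $E_{i}$ iff $\R^{c}_{i}xx'$ and $z_{i}=z'_{i}$. Put $E_{Ag}=\bigcap_{i}E_{i}$.

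Conditions (C1) and (C3), surjectivity, and the claim for $\Box$ are immediate. For $\alpha=i$, any required sum can be obtained by changing a coordinate other than $z_{i}$. For $\alpha=Ag$, the class of a tuple is mapped onto $c_{B}(z_{1}+\cdots+z_{n})$. For (C2), let $u_{1},\dots,u_{n}$ be $E_{\Box}$-related, and let $z_{i}$ be the $i$-th group coordinate of $u_{i}$. By (C2) in $W^{c}$, the set $B=\bigcap_{i}\R^{c}_{i}(g(u_{i}))$ is a block. For any $x\in c_{B}(z_{1}+\cdots+z_{n})$, the tuple $(x,z_{1},\dots,z_{n})$ lies in every $E_{i}(u_{i})$. \qed
\end{proof}

We transfer $\pin$, $\pout$, $\Pin$, $\Pout$ and $\step$ to $U$ along $g$.

\begin{definition}[The Path Model]
A \emph{path} is a sequence $w_{0}\step w_{1}\step\cdots$ in $U$ such that, whenever $\psi\in\pout(w_{t})$, we have $\psi\in g(w_{s})$ for some $s>t$. The model $M^{\omega}$ is defined as follows:
\begin{itemize}
\item its worlds are the pairs $w^{t}=(w,t)$ with $w$ a path and $t\in\omega$;
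\item $w^{t}<v^{s}$ iff $w=v$ and $t<s$;
\item $\R_{\alpha}w^{t}v^{s}$ iff $t=s$, $E_{\alpha}w_{t}v_{t}$, and $E_{Ag}w_{j}v_{j}$ for all $j<t$;
\item $w^{t}\in V(p)$ iff $p\in g(w_{t})$.
\end{itemize}
\end{definition}

Along any $\step$-sequence, and for any $\psi\in\Psi$, we have
\begin{equation}\label{eq:unfold}
\psi\in\pout(w_{t})\quad\text{iff}\quad\psi\in g(w_{t+1})\ \text{ or }\ \psi\in\pout(w_{t+1}).
\end{equation}

\begin{lemma}\label{lem:paths}
{\rm(i)} Every $u\in U$ starts a path. {\rm(ii)} If $w$ is a path and $E_{\Box}w_{t}u$, then there is a path $v$ with $v_{t}=u$ and $E_{Ag}w_{j}v_{j}$ for all $j<t$.
\end{lemma}

\begin{proof}
\textbf{(i)} By seriality of $<^{c}$, lemma~\ref{lem:reach} and surjectivity of $g$, every finite $\step$-sequence has a proper extension. If its last entry has $\psi$ in its $\pout$-profile, the extension can be chosen to end in some $u'$ with $\psi\in g(u')$. Starting from $u$, extend infinitely often, attending to each member of $\Psi$ infinitely often. By (\ref{eq:unfold}), a formula stays in the $\pout$-profile until it is realized. So the result is a path.

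\textbf{(ii)} Put $v_{t}=u$ and work backwards. Given $v_{j+1}\in E_{\Box}(w_{j+1})$, we have $\pin(v_{j+1})\in\Pin(w_{j+1})\subseteq\Pout(w_{j})$. By lemma~\ref{lem:choice}, there is a $v_{j}\in E_{Ag}(w_{j})$ with $\pout(v_{j})=\pin(v_{j+1})$. Since $\Pin(v_{j+1})=\Pin(w_{j+1})$ and $\Pout(v_{j})=\Pout(w_{j})$, we get $v_{j}\step v_{j+1}$. Continue $v_{0},\dots,v_{t}$ by a path starting at $u$. By (\ref{eq:unfold}), the whole sequence is a path. \qed
\end{proof}

\begin{lemma}\label{lem:isframe}
The frame of $M^{\omega}$ is an $\omega$-frame.
\end{lemma}

\begin{proof}
It is non-empty by lemma~\ref{lem:paths}(i), and each $\R_{\alpha}$ is an equivalence relation.
\begin{itemize}
\item \textbf{(C1)} and \textbf{(C3)} are inherited from $U$.
\item \textbf{(C2)} Given $n$ worlds of one moment at time $t$, apply (C2) in $U$ to the $t$-th entries of their paths. Then apply lemma~\ref{lem:paths}(ii) to the resulting element.
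\item \textbf{(C4)} and \textbf{(C5)} hold, and $<$ is serial and transitive, because $<$ is a disjoint union of copies of $\omega$.
\item \textbf{(C6)} If $t<s$ and $\R_{\Box}w^{s}v^{s}$, then $\R_{Ag}w^{t}v^{t}$ and $v^{t}<v^{s}$.
\item \textbf{(C7)} Worlds of one moment have the same time index. \qed
\end{itemize}
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
For every subformula $\chi$ of $\phi$, we have $M^{\omega},w^{t}\models\chi$ iff $\chi\in g(w_{t})$.
\end{lemma}

\begin{proof}
We use induction on $\chi$. By lemmas \ref{lem:choice} and \ref{lem:paths}(ii), the map $w^{t}\mapsto g(w_{t})$ sends each $\R_{\alpha}$-class onto an $\R^{c}_{\alpha}$-class. This settles the agentive modalities. For $\chi=\f\psi$, the definition of a path and (\ref{eq:unfold}) show that $\f\psi\in g(w_{t})$ iff $\psi\in g(w_{s})$ for some $s>t$. \qed
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{thm:omega}
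A past-free formula is valid on all $\omega$-frames iff it is a theorem of $\ldmw$.
\end{theorem}

\begin{proof}
Soundness is lemma~\ref{lem:sound}. If $\phi$ is consistent, choose $u\in U$ with $\phi\in g(u)$ and a path $w$ starting at $u$. By lemmas \ref{lem:isframe} and \ref{lem:truth}, $\phi$ is true at $w^{0}$ in a model on an $\omega$-frame. \qed
\end{proof}

\begin{corollary}\label{cor:ordinals}
Let $\mathcal{O}$ be a non-empty class of non-zero limit ordinals. The past-free logic of the $\tstit$-frames whose histories all have order types in $\mathcal{O}$ is finitely axiomatizable iff $\mathcal{O}=\{\omega\}$.
\end{corollary}

\begin{proof}
If $\mathcal{O}=\{\omega\}$, apply theorem~\ref{thm:omega}. Otherwise $\mathcal{O}$ contains a flow with a periodic limit, and theorem~\ref{thm:lower} applies. \qed
\end{proof}

We close with the scope of these results. Theorem~\ref{thm:omega} concerns all $\omega$-frames, in which a maximal chain of moments need not correspond to a history; it makes no claim about full $\omega$-trees. Theorem~\ref{thm:lower} covers the standard rules and $\irr$, but not arbitrary further rules. It bounds the width of axioms, and leaves open whether an infinite axiomatization with finitely many variables exists.

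\end{document}
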